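# An Optimal Empirical Bernstein Bound, and a Distribution-Free Region Merging Test of Constant Time and Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper treats region merging as inference under a memory constraint: a region is known only through its size, mean and variance. We determine how tight a distribution-free confidence bound computed from these three numbers can be. Given $n$ independent nonnegative observations with a common expectation, put $c=\sum x_i^2/\sum x_i$ and $k=(\sum x_i)^2/\sum x_i^2$. We prove that $c$ times the Clopper–Pearson lower limit for $k$ successes in $n$ trials is a valid lower confidence bound, for every $n$ and every risk $\alpha\le 1/20$. Whenever $k$ is an integer, no valid bound based on the mean and variance is larger, under a monotonicity condition that the usual empirical Bernstein bounds satisfy. The proof combines the theorem of Vlassis and Thomas on Gaffke's statistic with the solution of an extremal problem for sums of gamma variables. We deduce a closed-form merging test for two fixed regions of bounded pixels. It keeps any prescribed risk up to $1/10$ at all sizes, without normality or equal variances. For non-vanishing variances, its threshold is Welch's normal threshold up to a term inversely proportional to the smaller region's size.

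## 1 Introduction

A region merging algorithm repeatedly asks whether two adjacent sets of pixels have the same expected grey level. Fiorio and Nock [9] asked for a test with three properties. It should have a guaranteed risk without normality or equal variances. It should be tight, since a loose threshold merges distinct objects. And it should take constant time and space, so that the segmentation remains linear. Their threshold comes from a bounded difference inequality and does not use the observed dispersion of the pixels. Keeping a sum of squares for each region costs almost nothing, so it is natural to ask for the best guarantee obtainable from a size, a mean and a variance.

Two lines of work bear on this question. The first consists of the empirical Bernstein inequalities [1, 16]. They use exactly these three numbers, but have a multiple of $\sqrt{\log(1/\alpha)}$ in place of the smaller normal quantile. Normal approximation with a correction recovers that quantile asymptotically [18, 2], without giving optimality at finite sizes. The second line works with the individual observations. It includes betting methods [22, 15] and Gaffke's statistic [10, 14], whose validity was proved by Vlassis and Thomas [21] and whose asymptotic efficiency was proved by Ming et al. [17]. Gaffke's statistic is very tight, but it requires the whole sample.

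Our answer is that *a region may be replaced by the two-level region with the same size, mean and variance, and then treated as binomial data*. Theorem 2 shows that this is valid for independent nonnegative pixels at any risk $\alpha\le1/20$. Theorem 3 shows that no monotone bound based on the same three numbers is better when the count $k$ is an integer. For other counts, a bound that also decreases with the variance can gain only $O(n^{-3/2})$, as long as the mean and variance stay away from zero. Formulae with a similar effective count have been used as approximations for weighted Poisson sums [7] and in surveys [13]. We know of no earlier proof of a distribution-free guarantee for them.

The new ingredient is Lemma 1. It maximises a tail probability of a signed sum of gamma variables when two moments of the coefficients are given. Variational arguments for such tails go back to [4, 19], and Hallman [11] studies a related problem through inflection points of densities. We instead use a differential equation satisfied by the first variation, which leaves room for only two distinct coefficients.

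Section 2 gives the model. Section 3 proves the bound and its optimality. Section 4 derives a closed form, the merging test and its use in a linear-time segmentation.

## 2 A Model for Regions and their Summaries

As in [9], the pixels of an image $I$ are independent random variables in $[0,g]$. Their expectation is constant on each *true region*, and their distributions are otherwise arbitrary. In [9] each pixel is also a sum of $Q$ independent terms. We do not use this structure. Our guarantees thus hold for every $Q$, and our optimality statement concerns the full model $Q=1$.

The *summary* of a set of pixels with values $x_1,\dots,x_n$ is $(n,\sum x_i,\sum x_i^2)$. Summaries add when disjoint sets are merged. We write $\bar x$ for the mean and $s^2=\frac1n\sum(x_i-\bar x)^2$ for the variance.

Throughout, $\Gamma_a$ is a gamma variable of shape $a$ and scale 1, and $F_{a,b}$ is the distribution function of the Beta$(a,b)$ law. The upper $\alpha$-quantile of the standard normal law is $z_\alpha$.

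**Definition 1** *For nonnegative $x_1,\dots,x_n$, not all zero, let*
$$c=\frac{\sum x_i^2}{\sum x_i},\qquad k=\frac{(\sum x_i)^2}{\sum x_i^2},\qquad L_\alpha(x)=c\,F_{k,\,n+1-k}^{-1}(\alpha). \tag{1}$$
*If all the $x_i$ are zero, let $L_\alpha(x)=0$.*

We have $1\le k\le n$. When $k$ is an integer, $k$ pixels at level $c$ and $n-k$ pixels at level 0 have the same summary as $x$, and $L_\alpha/c$ is the Clopper–Pearson limit [6].

We use the following result as a black box. It is also stated as Theorem 2.1 of [17].

**Theorem 1 (Vlassis and Thomas [21])** *Let $E_0,\dots,E_n$ be independent unit exponential variables. For $y\in[-1,\infty)^n$, put*
$$K(y)=\Pr\Big[\sum_{i=1}^n y_iE_i\le E_0\Big].$$
*If $Y_1,\dots,Y_n\ge-1$ are independent and $\mathbf E(Y_i)\le0$ for all $i$, then $\Pr[K(Y)\le\alpha]\le\alpha$ for all $\alpha\in[0,1]$.*

## 3 An optimal statistical bound in a region

We look for the largest value of $K$ compatible with a given summary. It is convenient to allow fractional multiplicities.

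**Definition 2** *Let $\rho$ be a finite measure on $(-\infty,1]$ with finite second moment. Let $Z_\rho$ have characteristic function*
$$\varphi(u)=\exp\Big(-\int\log(1-iuy)\,d\rho(y)\Big),$$
*and put $\Pi(\rho)=\Pr[Z_\rho\ge0]$.*

For $\rho=\sum m_j\delta_{y_j}$, the variable $Z_\rho$ is the sum $\sum y_j\Gamma_{m_j}$ with independent terms. In general it is a limit in law of such sums. In particular $K(y)=\Pi(\delta_1+\sum_i\delta_{-y_i})$, and mass placed at 0 does not affect $\Pi$.

For $a>0$, $b\ge1$ and $\beta>0$, put
$$\rho_*=a\delta_{-\beta}+b\delta_1,\qquad M=a\beta-b,\qquad v=a\beta^2+b .$$
Then
$$\Pi(\rho_*)=\Pr[\Gamma_b\ge\beta\Gamma_a]=F_{a,b}\Big(\frac1{1+\beta}\Big). \tag{2}$$
Let $\mathcal C$ be the set of measures $\rho$ on $(-\infty,1]$ of total mass $a+b$ such that
$$\rho(\{1\})\ge1,\qquad \int y\,d\rho=-M,\qquad \int y^2\,d\rho\le v .$$

**Lemma 1** *Suppose that*
$$M>0\qquad\text{and}\qquad M^2-v\ \ge\ \tfrac23M(2-\beta). \tag{3}$$
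*Then $\Pi(\rho)\le\Pi(\rho_*)$ for every $\rho\in\mathcal C$.*

**Proof:** If $b=1$, the Cauchy–Schwarz inequality applied to $\rho-\delta_1$ gives $\mathcal C=\{\rho_*\}$. Assume $b>1$.

*Step 1: a maximiser.* The second moment bound makes $\mathcal C$ tight and $|y|$ uniformly integrable, so $\mathcal C$ is weakly compact. The law of $Z_\rho$ depends continuously on $\rho$. Moreover $Z_\rho=E_0+Y$ with $Y=Z_{\rho-\delta_1}$ independent of $E_0$, so $Z_\rho$ has the density
$$f(x)=\mathbf E\big(e^{Y-x}\mathbf 1_{Y<x}\big)\le1 .$$
Hence $\Pi$ is continuous on $\mathcal C$ and attains its maximum. From now on $\rho$ is a maximiser, and we prove that $\rho=\rho_*$.

Since $M>0$, the measure $\rho$ charges $(-\infty,0)$. It also has mass at least 1 at the point 1. Therefore $|\varphi(u)|=O(|u|^{-1-\epsilon})$ for some $\epsilon>0$. Define
$$r(y)=\frac1{2\pi}\int_{\mathbb R}\frac{\varphi(u)}{1-iuy}\,du=\mathbf E\,f(-yE_1). \tag{4}$$
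This function is continuous, is continuously differentiable away from 0, and satisfies $0\le r\le1$. As $\mathbf E(Y)<0$, the density $f$ is positive on $[0,\infty)$. Thus $r(y)>0$ for $y\le0$.

*Step 2: multipliers.* Fourier inversion gives
$$\Pi(\rho)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\varphi(u)\,\frac{du}u .$$
We differentiate along the segment from $\rho$ to any $\rho'\in\mathcal C$. On this segment the characteristic function is bounded by $(1+u^2)^{-1/2}$. The derivative of its logarithm is $O(u)$ near 0 and $O(\log u)$ at infinity. We may therefore differentiate under the integral. The derivative at $\rho$ is $\int J\,d(\rho'-\rho)$, where
$$J(y)=-\frac1\pi\int_0^\infty\operatorname{Im}\big[\varphi(u)\log(1-iuy)\big]\frac{du}u=\int_0^yr(t)\,dt .$$
So $\rho$ also maximises the linear functional $\rho'\mapsto\int J\,d\rho'$ on $\mathcal C$.

Consider the supremum of $\int J\,d\sigma$ over probability measures $\sigma$ on $(-\infty,1]$ with mean $m_1$ and second moment at most $m_2$. It is finite because $|J(y)|\le|y|$. It is concave in $(m_1,m_2)$ and nondecreasing in $m_2$. Since $b>1$, the moments of $(\rho_*-\delta_1)/(a+b-1)$ form an interior point of its domain. At that point it has a supergradient $(A,B/2)$ with $B\ge0$.

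Apply the supergradient inequality to point masses, and then integrate against $\rho-\delta_1$. For a suitable constant $C$, the function
$$H(y)=J(y)-C-Ay-\tfrac12By^2$$
then satisfies
$$H\le0\ \text{ on }(-\infty,1],\qquad H=0\ \text{ on }\operatorname{supp}(\rho-\delta_1),\qquad B\Big(v-\int y^2d\rho\Big)=0 .$$

Call *nodes* the points of $\operatorname{supp}\rho$ that lie below 1. There is at least one negative node. Put
$$W(y)=H'(y)=r(y)-A-By,\qquad w=\rho(\{1\})\,W(1).$$
Every node is a local maximum of $H$, hence a zero of $W$.

*Step 3: a differential equation.* We have $\varphi'(u)=\varphi(u)\int it(1-iut)^{-1}d\rho(t)$. Integrate over $\mathbb R$ the derivatives of $\varphi(u)$ and of $u\varphi(u)/(1-iuy)$. Both integrals vanish, and (4) gives
$$\int t\,r(t)\,d\rho(t)=0,\qquad \int t\,r[t,y]\,d\rho(t)+(yr(y))'=0\quad(y\ne0).$$
Here $r[t,y]=(r(t)-r(y))/(t-y)$ and $r[y,y]=r'(y)$.

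Substitute $r=W+A+By$. The first identity becomes $AM=Bv+w$. The second becomes
$$\int t\,W[t,y]\,d\rho(t)+(yW(y))'=\ell(y), \tag{5}$$
where
$$\ell(y)=BM-A-2By=\frac{B(M^2-v-2My)-w}{M}. \tag{6}$$
Let $y<1$ be a nonzero point with $W(y)=0$. Then $W[t,y]=0$ for every node $t\ne y$, so (5) reduces to
$$\big(1+\rho(\{y\})\big)\,y(1-y)\,W'(y)=G(y),\qquad\text{where } G(y)=(1-y)\ell(y)-w .$$
This yields two sign rules.

- (i) $G\ge0$ at every negative node, and $G\le0$ at every positive node.
- (ii) $G\le0$ at every local minimum of $H$ in $(-\infty,0)$, and $G\ge0$ at every local minimum of $H$ in $(0,1)$.

Note that $H$ has a local minimum strictly between any two nodes.

Suppose that $B=0$. Then $A=r(y)>0$ at a negative node $y$, and $w=AM>0$. So $G<0$ on $(-\infty,1)$, which contradicts (i). Hence $B>0$. It follows that $\int y^2d\rho=v$, and that $G$ is a strictly convex quadratic with $G(1)=-w$.

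*Step 4: there is exactly one negative node.* Suppose that $y<y'$ are two negative nodes, and let $y''$ be a local minimum of $H$ between them. Then $G(y'')\le0\le G(y')$, so $G>0$ on $(y',1]$ by strict convexity. Thus there is no positive node, and $W(1)<0$.

If $\rho(\{1\})>1$, we would have $H(1)=0$ and hence $W(1)\ge0$. So $\rho(\{1\})=1$, and $\rho-\delta_1$ is carried by $(-\infty,0]$. Then $Y\le0$, so $f(x)=f(0)e^{-x}$ for $x\ge0$, and $r(t)=f(0)/(1-t)$ for $t\le0$. The function $W$ is therefore strictly convex on $(-\infty,0]$. It cannot vanish at the three points $y,y'',y'$, a contradiction.

Let $y_1$ be the negative node. Since $\rho$ and $\rho_*$ have the same moments of orders 0, 1 and 2,
$$\int(1-t)(t+\beta)\,d\rho(t)=0. \tag{7}$$
This forces $y_1\le-\beta$.

There is also at most one positive node. Indeed, $G$ would be negative between two of them by (i), contradicting (ii). So $\rho$ has finite support.

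*Step 5: there is no node in $[0,1)$.* Suppose otherwise, and let $y_2$ be the smallest such node.

First assume $w>0$, so that $G(1)<0$. If $y_2>0$, then $G(y_2)\le0$ by (i). If $y_2=0$, then $G\le0$ somewhere in $(y_1,0)$ by (ii). In both cases $G<0$ on $(y_2,1)$. On the other hand, $H(y_2)=0$, $H(1)\le0$ and $H'(1)>0$. So $H$ has a local minimum in $(y_2,1)$, which contradicts (ii).

Now assume $w\le0$. On $(y_1,y_2)$ define
$$\Lambda(y)=\sum_{t\ne0}\rho(\{t\})\frac{t}{t-y},\qquad \omega(y)=y+(y-y_1)\Lambda(y).$$
For $y\ne0$ in this interval, (5) reads
$$(yW)'=\Lambda W+\ell-\frac{w}{1-y}\ \ge\ \Lambda W+\ell .$$
The product $\Lambda W$ is bounded, because $W$ vanishes and is differentiable at nonzero nodes. Multiply by $y-y_1$ and integrate by parts twice:
$$\int_{y_1}^{y_2}(y-y_1)\,\ell(y)\,dy\ \le\ -\int_{y_1}^{y_2}W\omega\,dy\ =\ \int_{y_1}^{y_2}H\omega'\,dy. \tag{8}$$
The boundary terms vanish. Indeed $H=W=0$ at both ends, $\omega$ is bounded near $y_1$, and $\omega=O(1/(y_2-y))$ near $y_2$.

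Every atom $t\ne y_1$ of $\rho$ is nonnegative, so
$$\omega'(y)=1+\sum_{t\ne0}\rho(\{t\})\frac{t(t-y_1)}{(t-y)^2}>0 .$$
As $H\le0$, the right side of (8) is at most 0.

The left side of (8) equals $\frac12(y_2-y_1)^2\,\ell\big(\frac{y_1+2y_2}3\big)$. The function $\ell$ is strictly decreasing, $y_1\le-\beta$ and $y_2<1$. With (3), (6) and $w\le0$, this gives
$$\ell\Big(\frac{y_1+2y_2}3\Big)>\ell\Big(\frac{2-\beta}3\Big)\ge0 ,$$
a contradiction.

Thus $\rho$ is carried by $\{y_1,1\}$. By (7), $y_1=-\beta$. The total mass and the first moment then give $\rho=\rho_*$. $\square$

Condition (3) holds automatically at the risks used in practice.

**Lemma 2** *Let $a\ge1$, $b\ge1$ and $\beta>0$. If $F_{a,b}(1/(1+\beta))\le1/20$, then (3) holds.*

**Proof:** The probability (2) decreases with $\beta$. It therefore suffices to find $\beta_0$ such that (3) holds for all $\beta\ge\beta_0$, and such that (2) exceeds $1/20$ at $\beta_0$. We shall use the bound
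$$F_{a,b}(t)\ \ge\ \frac{\Gamma(a+b)}{\Gamma(a+1)\Gamma(b)}\,t^a(1-t)^{b-1}, \tag{9}$$
which is valid for $b\ge1$.

*Case $1\le a\le2$.* Expanding,
$$M^2-v-\tfrac23M(2-\beta)=a(a-\tfrac13)\beta^2-(2ab+\tfrac43a+\tfrac23b)\beta+b^2+\tfrac13b .$$
Since $2ab+\frac43a+\frac23b\le4ab$, we may take $\beta_0=\kappa b$ with $\kappa=12/(3a-1)\ge2.4$. Put $t=1/(1+\kappa b)$.

Log-convexity of the gamma function gives $\Gamma(a+1)\le2^{a-1}$. The inequality $(\log\Gamma)'(x)>\log(x-\frac12)$ gives $\Gamma(a+b)/\Gamma(b)\ge b(b+\frac12)^{a-1}$. We also have $t(b+\frac12)\ge1/\kappa$ and $bt=(1-t)/\kappa$. So (9) yields
$$F_{a,b}(t)\ge2(2\kappa)^{-a}(1-t)^b\ge2(2\kappa)^{-a}e^{-1/\kappa}.$$
The derivative of $a\log(2\kappa)$ in $a$ is $\log(2\kappa)-3a/(3a-1)$, which is at least $\log4.8-1.5>0$. Hence
$$F_{a,b}(t)\ge2\,(4.8)^{-2}e^{-5/12}>0.057 .$$

*Case $a\ge2$.* The expression $M^2-\frac43M-v$ is a convex quadratic in $\beta$, negative at $\beta=b/a$. Let $\beta_0>b/a$ be its larger root. Then (3) holds for all $\beta\ge\beta_0$. Fix $M$ and $v$ at their values for $\beta_0$, so that
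$$v=M^2-\tfrac43M. \tag{10}$$
For $1\le b'\le b$, put
$$\beta'=\frac{v-b'}{M+b'},\qquad a'=\frac{(M+b')^2}{v-b'}.$$
Then $a'$ increases continuously with $b'$, and equals $a$ at $b'=b$. The measure
$$a'\delta_{-\beta'}+b'\delta_1+(a+b-a'-b')\delta_0$$
belongs to $\mathcal C$. By Lemma 1,
$$F_{a,b}\Big(\frac1{1+\beta_0}\Big)\ \ge\ P:=F_{a',b'}\Big(\frac1{1+\beta'}\Big).$$
Decrease $b'$ until either $b'=1$ with $a'\ge2$, or $a'=2$ with $b'\ge1$. It remains to show that $P>1/20$ in these two situations.

If $b'=1$, put $S=a'\beta'=M+1$. By (10) and convexity in $S$,
$$\beta'=S-\frac{10}3+\frac4{3S}\ \ge\ 1+\frac{11}{12}(S-4).$$
That is, $S\le\frac{32}{11}(1+\frac38\beta')$. Together with $S\ge2\beta'$, this gives $\beta'\le3.2$. The function
$$h(x)=\frac{x}{\log(1+x)}=\int_0^1(1+x)^\theta\,d\theta$$
is concave, with $h(0)=1$ and $h(3.2)>2.2$. Thus $1+\frac38\beta'\le h(\beta')$, and
$$P=(1+\beta')^{-a'}=e^{-S/h(\beta')}\ge e^{-32/11}>0.054 .$$

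If $a'=2$, then (10) says that $\beta'$ is a root of $2x^2-(4b'+\frac83)x+b'^2+\frac13b'$. The point $x=2b'+1.2$ lies to the right of the vertex, and the value there is $b'^2-0.2b'-0.32>0$. Hence $\beta'<2b'+1.2$. Apply (9) with $t=1/(2b'+2.2)$, and use
$$(1-t)^{b'-1}\ge\exp\Big(-\frac{b'-1}{2b'+1.2}\Big)\ge\frac{b'+2.2}{2b'+1.2}.$$
We obtain
$$P\ \ge\ \frac{b'(b'+1)(b'+2.2)}{16\,(b'+1.1)^2(b'+0.6)}\ >\ \frac1{20}.$$
The last inequality is equivalent to $0.2b'^3+0.96b'^2+0.176b'>0.5808$, which holds for $b'\ge1$. $\square$

We can now prove the main result.

**Theorem 2** *Let $X_1,\dots,X_n$ be independent and nonnegative, with $\mathbf E(X_i)\le\mu$ for all $i$. For every $0<\alpha\le1/20$,*
$$\Pr[L_\alpha(X)>\mu]\le\alpha. \tag{11}$$

**Proof:** The case $\mu=0$ is trivial, so let $\mu>0$. Suppose that $L_\alpha(x)>\mu$. Take $a=k$, $b=n+1-k$ and $\beta=c/\mu-1>0$. Then
$$F_{a,b}\big(1/(1+\beta)\big)=F_{a,b}(\mu/c)<\alpha .$$
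Put $y_i=x_i/\mu-1$ and $\rho=\delta_1+\sum_i\delta_{-y_i}$. This measure has mass $n+1=a+b$, and
$$\int(1-t)\,d\rho=\frac{\sum x_i}{\mu}=a(1+\beta),\qquad \int(1-t)^2\,d\rho=\frac{\sum x_i^2}{\mu^2}=a(1+\beta)^2 .$$
So $\rho$ has the same moments of orders 0, 1 and 2 as $\rho_*$, and $\rho\in\mathcal C$. Lemmas 1 and 2 give $K(y)=\Pi(\rho)<\alpha$. By Theorem 1, this event has probability at most $\alpha$. $\square$

For pixels in $[0,g]$ with a common expectation, applying the theorem to $g-X_i$ gives an upper confidence bound from the same summary.

The Cornish–Fisher expansion of the beta quantile (see [20]) puts (1) in the familiar form of an empirical Bernstein bound. For fixed $\alpha$ and $g$, and uniformly over samples in $[0,g]$ with $\bar x$ and $s$ bounded away from zero,
$$L_\alpha=\bar x-\frac{z_\alpha s}{\sqrt n}-\frac{(z_\alpha^2+2)\,\bar x-(z_\alpha^2-1)\,s^2/\bar x}{3n}+O(n^{-3/2}). \tag{12}$$

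To state optimality, call a bound $L'$ *monotone* if, on samples with values in $\{0,c\}$, it does not decrease with the number of values equal to $c$, for every $c\in(0,g]$. Every bound $\max\{0,\bar x-C_1s-C_2\}$ with constants $C_1,C_2\ge0$ is monotone. Indeed, on such samples it is a nonnegative convex function of the count that vanishes at 0.

**Theorem 3** *Let $L'$ be a monotone function of the summary. Suppose that $\Pr[L'(X)>\mathbf E(X_1)]\le\alpha$ for all i.i.d. samples of size $n$ in $[0,g]$.*

1. *For every sample $x\in[0,g]^n$ whose count $k$ is an integer, $L'(x)\le L_\alpha(x)$.*
2. *If $L'$ is also nonincreasing in $s$ for fixed $\bar x$, then $L'(x)\le L_\alpha(x)+O(n^{-3/2})$ for arbitrary $k$, in the regime of (12).*

**Proof:** The argument is Buehler's [5]. Note that $c\le g$. Suppose that $L'(x)>L_\alpha(x)$, and choose $p<1$ with $L_\alpha(x)<cp<L'(x)$. Let each $X_i$ equal $c$ with probability $p$, and 0 otherwise. At least $k$ values equal $c$ with probability $F_{k,n+1-k}(p)>\alpha$. On that event $L'(X)\ge L'(x)>cp=\mathbf E(X_1)$, a contradiction.

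For the second claim, lower the variance at fixed mean until the count becomes $\lceil k\rceil$. The new summary is that of a two-level sample in $[0,g]$, and $L'$ has not decreased. The value of $s$ has changed by $O(1/n)$, so $L_\alpha$ has changed by $O(n^{-3/2})$, by (12). The first claim concludes. $\square$

Thus, for $\alpha\le1/20$, both correction terms in (12) are the best possible in this class of bounds.

Theorem 2 also covers the lower limit that Fay and Feuer [7] proposed for a weighted sum $\sum w_j\lambda_j$ of finitely many Poisson means, with $w_j>0$. Let $X_i=w_j$ with probability $\lambda_j/n$, and $X_i=0$ otherwise. As $n\to\infty$, the counts converge to independent Poisson variables. For fixed counts, $nL_\alpha$ tends to $c$ times the $\alpha$-quantile of $\Gamma_k$, which is their limit. By Fatou's lemma, that limit has risk at most $\alpha$ whenever $\alpha\le1/20$.

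## 4 Practical approximations and the merging test

Letting the size tend to infinity in Lemma 1 gives a form of the bound that needs only a normal quantile.

**Corollary 1** *Let $Y_1,\dots,Y_n\ge-1$ be independent with $\mathbf E(Y_i)\le0$. Put $S=\sum Y_i$ and $V=\sum Y_i^2$. For $0<\alpha\le1/20$,*
$$\Pr\Big[S>z_\alpha\sqrt{V+1}+1+\tfrac12z_\alpha^2\Big]\le\alpha. \tag{13}$$

**Proof:** Fix values of the $Y_i$ in this event, and put $M=S-1$, $v=V+1$ and $z=z_\alpha$. Then $M>0$ and $v>1$.

We first show that $\Pr[\Gamma_v\ge v+M]<\alpha$, by a known estimate (compare [12]). In the gamma integral, substitute $v(1+u)$ for the variable, and then put $\xi^2/2=v(u-\log(1+u))$. Stirling's lower bound and $\xi\le u\sqrt v$ show that the new integrand is at most the standard normal density at $\xi$. At $u=z/\sqrt v+z^2/(2v)$ we have $\log(1+u)\le z/\sqrt v$, so $\xi\ge z$. Since $M/v$ exceeds this value of $u$, the claim follows.

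For $1\le b<v$, put $\beta=(v-b)/(M+b)$ and $a=(M+b)^2/(v-b)$. As $b\uparrow v$, we have $a\to\infty$ and $\beta\Gamma_a\to v+M$ in probability. So (2) tends to $\Pr[\Gamma_v\ge v+M]$. Choose $b$ such that (2) is below $\alpha$, $a\ge1$ and $a+b\ge n+1$. After adding mass at 0, the measure $\delta_1+\sum\delta_{-Y_i}$ lies in $\mathcal C$. Lemmas 1 and 2 give $K(Y)<\alpha$, and Theorem 1 concludes. $\square$

Now rescale grey levels so that $g=1$. Let $R$ and $R'$ be disjoint sets of pixels, with sizes $n,n'$, means $\bar R,\bar R'$ and variances $s^2,s'^2$. For a risk $0<\delta\le1/10$, put
$$n_0=\min\{n,n'\},\qquad \alpha=\frac{\delta n_0}{2(n_0+1)},\qquad \gamma=\frac{\delta}{4(n_0+1)} .$$
Define
$$e=\min\Big\{1,\ \frac{z_\gamma\sqrt{ns^2+1}+1+z_\gamma^2/2}{n-z_\gamma\sqrt n}\Big\}$$
if $n>z_\gamma^2$, and $e=1$ otherwise. Define $e'$ in the same way from $R'$. The merging threshold is
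$$\tau(R,R')=z_\alpha\sqrt{\frac{s^2+e^2}{n}+\frac{s'^2+e'^2}{n'}+\frac1{n_0^2}}\ +\ \frac{1+z_\alpha^2/2}{n_0}. \tag{14}$$

**Theorem 4** *Let $R$ and $R'$ be fixed disjoint sets of independent pixels in $[0,1]$, with expectation $\mu$ on $R$ and $\mu'$ on $R'$. For $0<\delta\le1/10$,*
$$\Pr\big[\,|(\bar R-\bar R')-(\mu-\mu')|>\tau(R,R')\,\big]\le\delta. \tag{15}$$
*Moreover, for fixed $\delta$ and for $s,s'$ bounded away from zero,*
$$\tau(R,R')=z_{\delta/2}\sqrt{\frac{s^2}n+\frac{s'^2}{n'}}+O\Big(\frac1{n_0}\Big)\qquad(n_0\to\infty). \tag{16}$$

**Proof:** The unknown expectations are handled by a preliminary confidence set, as in Berger and Boos [3]. Put $d=|\bar R-\mu|$ and $d'=|\bar R'-\mu'|$. Apply (13) at risk $\gamma$ to the centred pixels of $R$, and to their opposites. Except with probability $2\gamma$,
$$nd\le z_\gamma\sqrt{ns^2+nd^2+1}+1+\tfrac12z_\gamma^2 .$$
The square root is at most $\sqrt{ns^2+1}+d\sqrt n$, so $d\le e$. Likewise $d'\le e'$, except with probability $2\gamma$.

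Next consider the variables $n_0(X-\mu)/n$ for the pixels $X$ of $R$, and $-n_0(X-\mu')/n'$ for those of $R'$. They are independent, centred and lie in $[-1,1]$. For them,
$$S=n_0\big[(\bar R-\bar R')-(\mu-\mu')\big],\qquad V=n_0^2\Big[\frac{s^2+d^2}n+\frac{s'^2+d'^2}{n'}\Big].$$
Apply (13) at risk $\alpha$ to these variables and to their opposites. This proves (15), since $2\alpha+4\gamma=\delta$.

For (16), note that $z_\alpha=z_{\delta/2}+O(1/n_0)$ and $z_\gamma^2=O(\log n_0)$. Hence $e^2/n+e'^2/n'=O(n_0^{-2}\log n_0)$, while $s^2/n+s'^2/n'$ is of order $1/n_0$. $\square$

The merging test is: *merge $R$ and $R'$ when $|\bar R-\bar R'|\le\tau(R,R')$.* Outside an event of probability $\delta$, it merges regions with equal expectations, and it separates regions whose expectations differ by more than $2\tau$. It reads only the two summaries. Counting a normal quantile as one operation, it takes constant time and space, so it fits into the linear-time Union-Find scan of [8] used in [9].

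Theorem 4 concerns fixed regions, but it also controls the first error of that scan. Suppose that each site is observed in $T$ independent frames, and that each of the at most $2|I|$ tests is run at risk $\delta/(2|I|)$. Consider the reference run, which merges exactly when two sets lie in the same true region. The pairs it tests are deterministic. So with probability at least $1-\delta$, none of them violates the inequality of Theorem 4. On this event the algorithm follows the reference run until its first error. That error can only be a merge of two regions whose expectations differ by at most $2\tau$. If the reference run tests no such pair from different true regions, the true segmentation is returned.

This last guarantee needs initial regions of some size. When $n_0\le1+z_\alpha^2/2$, the threshold exceeds 1 and the test always merges. We also make no claim about regions selected by an arbitrary data-dependent order.

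We end with a numerical comparison. Take $n=100$ pixels in $[0,1]$ with $\bar x=0.48$ and $s^2=0.0096$, and let $\alpha=0.025$. Then $c=0.5$ and $k=96$.

| Lower confidence bound | Distance below $\bar x$ |
|---|---|
| Hoeffding | 0.136 |
| Empirical Bernstein [16] | 0.132 |
| Theorem 2 | 0.030 |
| Normal approximation (no guarantee) | 0.019 |

By Theorem 3, no valid monotone bound computed from this summary improves on the third line.
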